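\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dithered Hadamard Transforms Are Indistinguishable\\ from Random Rotations}
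\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many vector quantizers are analyzed with a uniformly random rotation and implemented with randomized Hadamard transforms $HD$. This substitution has been justified one quantizer and one error measure at a time. We prove a replacement theorem that does not depend on the quantizer. Apply $t$ randomized Hadamard transforms to any $k$ unit vectors in $\R^d$, and add to each a Gaussian dither of norm about $\sigma$. Once $t\ge C(k\log\frac{k}{\sigma\delta}+\log\log d)$, the joint law of all $kd$ output coordinates is within total variation distance $\delta$ of the law obtained with a uniformly random rotation. Conversely, $\Omega(k\log\frac1\sigma)$ transforms are necessary. Behind this is a mixing theorem that is tight up to absolute constants for every power of two $d\ge8$, every $k\le d$ and every accuracy: without dither, $\Theta(k\log\frac1\eps)$ transforms bring $k$ orthonormal vectors within normalized Wasserstein distance $\eps$ of a uniform frame. In particular, the entire matrix mixes in $\Theta(d\log\frac1\eps)$ rounds.
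\end{abstract}

\section{Introduction}

A data-oblivious quantizer typically multiplies its input by a random orthogonal matrix and then encodes the result with a fixed code. DRIVE, EDEN, RaBitQ and TurboQuant all have this form \cite{drive,eden,rabitq,rabitq2,turbo}. When the matrix $U$ is Haar distributed, every unit input becomes a uniform point of the sphere. Average-case properties of the code then turn into worst-case guarantees on the reconstruction error and on inner products with a query.

Multiplying by $U$ takes $\Theta(d^2)$ time. Implementations therefore often use
\[
R_t=HD_t\cdots HD_2\,HD_1,
\]
where $H$ is the normalized Walsh--Hadamard matrix and the $D_i$ are independent diagonal matrices of uniform signs. Each factor, or \emph{round}, takes $O(d\log d)$ time. The law of $R_t$ has finite support and little symmetry, so the analysis for $U$ does not apply to it.

Recent work recovers individual guarantees. Feng, Indyk, Kapralov, Krachun and Prokhorov \cite{dash} combine one round with dithering, and match the mean squared error of TurboQuant as the bit-width grows. Ben-Basat et al.\ \cite{bb} treat scalar quantizers with two rounds and block quantizers of fixed size with three. These arguments rest on the law of a bounded number of coordinates. They do not cover a code that acts on all coordinates jointly, nor do they give the distribution of the error of an inner product estimate.

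In this paper we ask whether $R_t$ can replace $U$ \emph{regardless of what is done with the rotated vectors}. Some perturbation is needed, since otherwise an algorithm can test membership in the support of $R_tx$. We show that an arbitrarily small dither is enough, and that the number of rounds is logarithmic in its inverse size.

\subsection{Our results}

Throughout, $d=2^n\ge8$ and $U$ is Haar distributed on $O(d)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\TV$ for total variation distance and $W_2$ for quadratic Wasserstein distance.

\begin{theorem}[Replacement theorem]\label{thm:tv}
Let $x_1,\dots,x_k\in\R^d$ be unit vectors, let $g_1,\dots,g_k\sim\mathcal N(0,I/d)$ be independent, and let $\sigma,\delta\in(0,\frac12]$. If
\[
t\ge C\Bigl(k\log\frac{k}{\sigma\delta}+\log\log d\Bigr),
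\]
then
\[
\TV\bigl((R_tx_i+\sigma g_i)_{i\le k},\ (Ux_i+\sigma g_i)_{i\le k}\bigr)\le\delta .
\]
Conversely, if the $x_i$ are orthonormal and this distance is at most $\frac14$, then $t\ge ck\log(c/\sigma)$.
\end{theorem}

Thus any procedure that sees only the rotated and dithered vectors behaves the same way under $R_t$ and $U$, except with probability $\delta$. It may be discontinuous and computationally unbounded. For $\delta=\frac14$ and $\sigma\le c/(k\log d)$ the two bounds match, and the number of rounds needed is $\Theta(k\log\frac1\sigma)$.

The main step in the proof determines the mixing time of $R_t$ itself, in all parameters at once.

\begin{theorem}[Optimal mixing]\label{thm:w}
For every $1\le k\le d$, every $X\in\R^{d\times k}$ with orthonormal columns, and every $t\ge1$,
\[
c\,e^{-8t/k}\ \le\ \frac{W_2(R_tX,\,UX)}{\sqrt k}\ \le\ C\,e^{-ct/k}.
\]
\end{theorem}

There is no additive error term and no restriction relating $d$, $k$ and $t$. For $k=d$, the theorem says that the whole matrix $R_t$ approximates Haar measure to accuracy $\eps$ after $\Theta(d\log\frac1\eps)$ rounds. The lower bound holds for every distribution generated from $td$ random bits, so the Hadamard construction uses its randomness optimally up to a constant factor. The assumption $d\ge8$ is necessary, since for $d\le4$ the matrices $HD$ generate a finite group.

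Section~\ref{sec:construction} derives inner product and mean squared error guarantees for arbitrary quantizers.

\subsection{Related work}

Dithering was combined with a single randomized Hadamard transform in \cite{dash}, which is the starting point of this work. Lin, Mirrokni and Woodruff \cite{lmw} use pairwise independent dithers to improve its second moment bound for inner products. The papers \cite{bb,zm} show that two rounds approximate each coordinate marginal. Zilca and Mendelson \cite{zm} also show that the full vector $R_2e_1$ stays at Wasserstein distance more than $1/3$ from uniform for $d\ge256$. We know of no earlier total variation bound for the dithered output of $R_t$ that is explicit in $d$, and of no rate for its joint law that is uniform in $d$, $k$ and $t$.

More is known for walks with continuous random angles. Kac's walk mixes on the sphere in total variation in $O(d\log d)$ steps \cite{ps}. Its mixing on frames and on the whole group, and that of its parallel version, is studied in \cite{oliveira,psv,cqsyz}. Couplings for such walks adjust the angles by small amounts, which cannot be done with signs.

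For a fixed dimension, exponential equidistribution of dense subgroups with algebraic generators follows from the spectral gap theorems of Bourgain and Gamburd \cite{bg} and of Benoist and de Saxc\'e \cite{bds}. These give no control of the rate as the dimension grows. We apply \cite{bds} only to $SO(8)$. Using a constant-size gap inside a large system is an idea from the study of random quantum circuits \cite{bhh}, where the small gates are chosen independently. In our setting that independence has to be created in the analysis. We do this with submodularity of entropy, in the manner of Kaimanovich and Vershik \cite{kv}. Proving entropy inequalities on the sphere along the heat flow goes back to Carlen, Lieb and Loss \cite{cll}.

\section{Construction: guarantees for arbitrary quantizers}\label{sec:construction}

Algorithm~\ref{alg} replaces multiplication by $U$. The signs are shared by the encoder and the decoder. The dither is drawn afresh at each call and is never stored, so it adds no bits to the code.

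\begin{algorithm}[h]
\small
\caption{Dithered Hadamard rotation}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} dimension $d$, number of rounds $t$, dither size $\sigma$
\State Sample independent diagonal sign matrices $D_1,\dots,D_t$.
\Procedure{Rotate}{$x$ with $\|x\|=1$}
\For{$j=1,\dots,t$}
\State $x\gets HD_jx$
\EndFor
\State \Return $x+\sigma g$ for a fresh $g\sim\mathcal N(0,I/d)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

An inner product scheme quantizes $Ux$ and compares the code with $Uy$. We model it as an arbitrary, possibly randomized, function $\mathcal A$ of these two vectors.

\begin{corollary}[Inner products]\label{cor:ip}
Suppose that for all $x,y\in\R^d$ we have $|\mathcal A(Ux,Uy)-\ip xy|\le\eta\|x\|\|y\|$ with probability at least $1-\beta$. Let $\sigma\le\frac12$, $e^{-d}\le\delta\le\frac12$ and $t\ge C(\log\frac1{\sigma\delta}+\log\log d)$. Then for all unit $x,y$, with probability at least $1-\beta-2\delta$,
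\[
\bigl|\mathcal A(\textsc{Rotate}(x),\textsc{Rotate}(y))-\ip xy\bigr|\le(1+C\sigma)\eta+C\sigma\sqrt{\log(1/\delta)/d}.
\]
\end{corollary}

For example, consider a $b$-bit scheme with $\eta=\Theta(2^{-b}\sqrt{\log(1/\beta)/d})$. Taking $\delta=\beta$ and $\sigma=\theta2^{-b}$ increases its error bound by a factor of only $1+O(\theta)$, using $O(b+\log\frac1{\theta\beta}+\log\log d)$ rounds.

For the mean squared error no dither is needed, and the number of rounds does not depend on $d$.

\begin{corollary}[Mean squared error]\label{cor:mse}
Let $q$ be the nearest-point map of any codebook of at most $2^{bd}$ points in $\R^d$. If $\theta\le\frac12$ and $t\ge C(b+\log\frac1\theta)$, then for every unit $x$,
\[
\E\|x-R_t^\top q(R_tx)\|^2=(1\pm\theta)\,\E\|x-U^\top q(Ux)\|^2 .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:rest}.

\section{Proof sketch of Theorems~\ref{thm:tv} and~\ref{thm:w}}

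Let $\cD$ be the group of diagonal sign matrices and let $\cC=H\cD H$. After at least one round, the law of $R_tX$ is invariant under $\cC$. The next round averages it over $\cD$ and then applies $H$, which does not change its distance from uniform. So we must show that averaging a $\cC$-invariant law over $\cD$ makes progress. We measure progress by the relative entropy $K(s)$ of the law after it has been smoothed by the heat flow for time $s$.

\subsection{Wasserstein distance}

Index the coordinates by $\F_2^n$ and cut them into the cosets of a three-dimensional subspace. The group $\cC$ contains $256$ matrices that act in the same way on each of these blocks of size $8$. Conjugating a sign flip by them gives $256$ \emph{types} of reflection, which generate a dense subgroup of $O(8)$.

Suppose that averaging over $\cD$ decreases the relative entropy by only $\Delta$. By $\cC$-invariance, averaging over reflections of any one type decreases it by at most $\Delta$. Reflections in different blocks commute. Hence we may give each block its own independent type, and the decrease is still at most $256\Delta$. The spectral gap of $SO(8)$ now applies to each block separately, and shows that the averaged law is nearly invariant under all rotations of a typical block.

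For a smoothed law, near invariance bounds the Fisher information of rotations within blocks. When the subspace is random, these rotations see a known share of the total Fisher information. The result is an inequality at every scale $\tau\le1/d$:
\[
K(2\tau)-K(4\tau)\le Ck\,\Delta(\tau).
\]
Integrating it shows that $\int_0^{1/d}K(\tau)\dd\tau$ shrinks by a factor $1-c/k$ in each round. This integral is finite even for a point mass, and it controls $W_2$. The details are in Appendix~\ref{app:w}.

\subsection{Total variation distance}

Theorem~\ref{thm:w} alone gives Theorem~\ref{thm:tv} with $O(k\log\frac{kd}{\sigma\delta})$ rounds. To improve the dependence on $d$, note that random signs remove all first-order information in each coordinate. What remains is governed by the diagonal of the Hessian of the density, and $\cC$-invariance spreads the Hessian away from its diagonal. Up to factors polynomial in $k$ and the inverse noise level, one round therefore reduces the relative entropy from $K$ to $K^2/d+1$.

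We use Theorem~\ref{thm:w} to reach $K\le\eps d$. Then $O(\log\log d)$ squaring steps make $K$ essentially independent of $d$, and an entropy form of Theorem~\ref{thm:w} finishes the proof. The details are in Appendix~\ref{app:tv}.

\section*{Limitations}

Our constants depend on one spectral gap in $SO(8)$, which we do not estimate. The results therefore make no numerical claim about two or three rounds. Theorem~\ref{thm:tv} is not known to be tight for larger $\sigma$. In particular, we do not know whether the term $\log\log d$ can be removed. Exact unbiasedness is not transferred, and a failure probability $\delta$ costs $O(k\log\frac1\delta)$ rounds.

\begin{thebibliography}{99}\small
\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bb} R.~Ben-Basat, W.~Kuszmaul, M.~Mitzenmacher, A.~Portnoy, S.~Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014, 2026.
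\bibitem{bds} Y.~Benoist, N.~de Saxc\'e. A spectral gap theorem in simple Lie groups. \emph{Invent. Math.} 205, 2016.
\bibitem{bg} J.~Bourgain, A.~Gamburd. A spectral gap theorem in $SU(d)$. \emph{J. Eur. Math. Soc.} 14, 2012.
\bibitem{bhh} F.~Brand\~ao, A.~Harrow, M.~Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Comm. Math. Phys.} 346, 2016.
\bibitem{cll} E.~Carlen, E.~Lieb, M.~Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \emph{J. Geom. Anal.} 14, 2004.
\bibitem{cqsyz} Q.~Chen, M.~Qin, F.~Song, P.~Yao, M.~Zhao. Rapid mixing of parallel Kac's walk: from spheres to Stiefel manifolds. arXiv:2609.37999, 2026.
\bibitem{dash} Y.~Feng, P.~Indyk, M.~Kapralov, D.~Krachun, B.~Prokhorov. DASHQuant: provable quantization with a single randomized Hadamard transform. arXiv:2605.13810, 2026.
\bibitem{rabitq} J.~Gao, C.~Long. RaBitQ: quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. \emph{SIGMOD}, 2024.
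\bibitem{rabitq2} J.~Gao et al. Practical and asymptotically optimal quantization of high-dimensional vectors in Euclidean space for approximate nearest neighbor search. \emph{SIGMOD}, 2025.
\bibitem{kv} V.~Kaimanovich, A.~Vershik. Random walks on discrete groups: boundary and entropy. \emph{Ann. Probab.} 11, 1983.
\bibitem{lmw} H.~Lin, V.~Mirrokni, D.~Woodruff. Pairwise-independent dithering for single-stage Hadamard quantization. arXiv:2608.02564, 2026.
\bibitem{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{oliveira} R.~I.~Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. \emph{Ann. Appl. Probab.} 19, 2009.
\bibitem{ov} F.~Otto, C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173, 2000.
\bibitem{ps} N.~Pillai, A.~Smith. Kac's walk on $n$-sphere mixes in $n\log n$ steps. \emph{Ann. Appl. Probab.} 27, 2017.
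\bibitem{psv} N.~Pillai, A.~Smith, V.~Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.
\bibitem{drive} S.~Vargaftik et al. DRIVE: one-bit distributed mean estimation. \emph{NeurIPS}, 2021.
\bibitem{eden} S.~Vargaftik et al. EDEN: communication-efficient and robust distributed mean estimation for federated learning. \emph{ICML}, 2022.
\bibitem{turbo} A.~Zandieh, M.~Daliri, M.~Hadian, V.~Mirrokni. TurboQuant: online vector quantization with near-optimal distortion rate. arXiv:2504.19874, 2025.
\bibitem{zm} T.~Zilca, G.~Mendelson. Approximating uniform random rotations by two-stage structured Hadamard rotations in high dimensions. arXiv:2604.23418, 2026.
\end{thebibliography}

\appendix

\section{Full proof of the upper bound in Theorem~\ref{thm:w}}\label{app:w}

\subsection{Entropy and heat flow}

Let $\St=\{X\in\R^{d\times k}:X^\top X=I\}$, with uniform probability measure $\pi$. In this appendix, integrals over $\St$ and $L^2$ norms $\|\cdot\|_2$ are with respect to $\pi$, and we identify a law with its density when it has one. We write $X_i\in\R^k$ for the $i$th row of $X$, and $\kappa=k/d$ for the average of $\|X_i\|^2$.

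For nonnegative $u,v$ put $\KL(u\|v)=\int(u\log\frac uv-u+v)$. Put $K(f)=\KL(f\|1)$, with $K=\infty$ for a law that has no density. For a closed subgroup $\cG\le O(d)$, let $\Av_\cG$ denote averaging over its left action, and define
\[
\Delta_\cG(f):=K(f)-K(\Av_\cG f)=\KL(f\|\Av_\cG f).
\]
By convexity of $K$, this quantity increases with $\cG$. If $\cG$ and $\cG'$ commute, data processing gives
\begin{equation}\label{eq:submod}
\Delta_\cG(\Av_{\cG'}f)=\KL(\Av_{\cG'}f\,\|\,\Av_{\cG'}\Av_\cG f)\le\Delta_\cG(f).
\end{equation}

Let $L_{ij}$ be differentiation along the vector field $X\mapsto(e_ie_j^\top-e_je_i^\top)X$, and set
\[
\cL=\sum_{i<j}L_{ij}^2,\qquad \Gamma(\phi)=\sum_{i<j}(L_{ij}\phi)^2,\qquad J(f)=\int\frac{\Gamma(f)}f,\qquad P_s=e^{s\cL}.
\]
If $W$ is the gradient of $\phi$ on $\St$ at $X$ for the Frobenius metric, then $X^\top W$ is skew-symmetric, and
\begin{equation}\label{eq:grad}
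L_{ij}\phi=\ip{W_i}{X_j}-\ip{W_j}{X_i},\qquad
\Gamma(\phi)=\tfrac12\|WX^\top-XW^\top\|^2=\|W\|^2+\|X^\top W\|^2 .
\end{equation}
The semigroup $P_s$ commutes with the action of $O(d)$. Its kernel $p_s(X,Y)$ is smooth and symmetric, and is positive when $X,Y$ lie in the same connected component. Integration by parts gives
\begin{equation}\label{eq:debruijn}
-\frac{\dd}{\dd s}\KL(P_su\|P_sv)=\int P_su\;\Gamma\Bigl(\log\frac{P_su}{P_sv}\Bigr),
\qquad\text{and in particular}\qquad -\frac{\dd}{\dd s}K(P_sf)=J(P_sf).
\end{equation}

Call a law \emph{balanced} if it gives equal mass to the components of $\St$. This is a condition only when $k=d$. Every $\cC$-invariant law is balanced, because $\cC$ contains a reflection. We use four standard inequalities, for a balanced density $f$ and a function $0\le u\le1$:
\begin{align}
K(f)&\le J(f)/(d-2),\quad\text{hence}\quad K(P_sf)\le e^{-(d-2)s}K(f),\label{eq:lsi}\\
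W_2(f,\pi)^2&\le CK(f)/d,\label{eq:t2}\\
W_2(f,P_sf)^2&\le C\Bigl(\int_0^s\sqrt{J(P_rf)}\dd r\Bigr)^2\le CsK(f),\label{eq:ov}\\
s\,\Gamma(P_su)&\le(P_su)^2\log(1/P_su).\label{eq:rev}
\end{align}
To obtain them, lift functions to $O(d)$ through $Q\mapsto QX_0$ for a fixed $X_0\in\St$. This map is $\sqrt2$-Lipschitz for the bi-invariant metric in which the $L_{ij}$ are orthonormal. On each component of $O(d)$, the operator $\cL$ is the Laplacian of this metric, whose Ricci curvature is $(d-2)/2$. Then \eqref{eq:lsi} is the Bakry--\'Emery inequality \cite[Proposition~5.7.1]{bgl}. Inequalities \eqref{eq:t2} and \eqref{eq:ov} are due to Otto and Villani \cite[Theorem~1 and Lemma~2]{ov}. Finally, \eqref{eq:rev} follows from the reverse local log-Sobolev inequality $s\Gamma(P_su)/P_su\le P_s(u\log u)-P_su\log P_su$ \cite[Theorem~5.5.2]{bgl}.

\subsection{One-round estimate}

The goal of this section is the following lemma.

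\begin{lemma}\label{lem:round}
Let $\mu$ be a $\cC$-invariant law on $\St$ and let $f_s=P_s\mu$. For every $0<\tau\le1/d$,
\[
K(f_{2\tau})-K(f_{4\tau})\le Ck\,\Delta_\cD(f_\tau).
\]
\end{lemma}

Lemmas~\ref{lem:gap} and~\ref{lem:mixed} turn a small value of $\Delta_\cD$ into near invariance under block rotations. Lemmas~\ref{lem:kernel} and~\ref{lem:bern} turn near invariance into a bound on the Fisher information within blocks. Lemma~\ref{lem:iso} compares the latter with $J$.

Let $H_8$ be the normalized Walsh--Hadamard matrix of order $8$. For a \emph{type} $\alpha\in\{\pm1\}^8$, put
\[
M_\alpha=H_8\operatorname{diag}(\alpha)H_8,\qquad F_\alpha=M_\alpha\operatorname{diag}(-1,1,\dots,1)M_\alpha .
\]
Thus $F_\alpha$ has rational entries and is the reflection with unit normal $H_8\alpha/\sqrt8$. We write $\E_\alpha$ for the average over types.

\begin{lemma}\label{lem:gap}
In every unitary representation of $O(8)$, every vector $\phi$ satisfies
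\[
\|\phi-\Av_{SO(8)}\phi\|^2\le C\,\E_\alpha\|\phi-F_\alpha\phi\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $F_\alpha F_{\alpha'}$ for independent uniform types. It is a symmetric measure on $SO(8)$. If $\alpha$ and $\alpha'$ differ only in coordinate $i$, the two normals have inner product $3/4$. So $F_\alpha F_{\alpha'}$ rotates the plane spanned by $H_8\alpha$ and $H_8e_i$ by an angle $\vartheta$ with $2\cos\vartheta=1/4$. As $1/4$ is not an algebraic integer, this rotation has infinite order. The Lie algebra of the closed group generated by the support of $\nu$ therefore contains $H_8\alpha\wedge H_8e_i$ for all $\alpha$ and $i$. These elements span $\mathfrak{so}(8)$, so the support generates a dense subgroup.

Benoist and de Saxc\'e \cite[Theorem~1.2]{bds} prove the following. Consider a probability measure on a connected compact simple Lie group. Suppose its support generates a dense subgroup, and consists of elements whose adjoint matrices have algebraic entries in a fixed basis. Then its averaging operator has spectral radius less than $1$ on the mean-zero functions in $L^2$.

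This applies to $\nu$. Its averaging operator $T$ is self-adjoint, so by the Peter--Weyl theorem it has norm at most $1-c$ in every nontrivial irreducible representation of $SO(8)$. Hence
\[
c\|\phi-\Av_{SO(8)}\phi\|^2\le\ip{\phi}{(I-T)\phi}=\tfrac12\E\|\phi-F_\alpha F_{\alpha'}\phi\|^2\le2\,\E_\alpha\|\phi-F_\alpha\phi\|^2.\qedhere
\]
\end{proof}

Index the rows by $\F_2^n$, so that $H_{ij}=(-1)^{i\cdot j}/\sqrt d$. Let $V\le\F_2^n$ be a three-dimensional subspace, and call its cosets \emph{blocks}. Fix a basis of $V$ and a base point in each block. This identifies every block with $\F_2^3$. Let $SO(B)$ be the group of rotations of the coordinates in a block $B$, and let $F_{B,\alpha}$ act as $F_\alpha$ on $B$ and trivially elsewhere.

We define a random group $\cG$ as follows. Put each block into a set $\cI$ with probability $1/2$, and give each block a uniform type $\alpha(B)$, all independently. Let $\cG$ be generated by the commuting reflections $F_{B,\alpha(B)}$ with $B\in\cI$. For a density $u$ set
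\[
h_B(u)=\|\sqrt u-\Av_{SO(B)}\sqrt u\|_2^2 .
\]

\begin{lemma}\label{lem:mixed}
Let $f$ be a smooth, positive, $\cC$-invariant density. Then $\Delta_\cG(f)\le256\,\Delta_\cD(f)$ for every realization of $\cG$, and
\[
\E\sum_{B\notin\cI}h_B(\Av_\cG f)\le C\Delta_\cD(f).
\]
\end{lemma}

\begin{proof}
Let $\widehat M_\alpha$ act as $M_\alpha$ on every block. Since $M_\alpha$ is a convolution on $\F_2^3$, the matrix $\widehat M_\alpha$ is a convolution on $\F_2^n$ with kernel supported on $V$. It is therefore diagonalized by $H$. It is also an involution, so $\widehat M_\alpha\in\cC$.

Let $\cG_\alpha\le\cG$ be generated by the reflections of type $\alpha$. Then $\widehat M_\alpha\cG_\alpha\widehat M_\alpha\le\cD$. As $f$ is invariant under $\widehat M_\alpha$, we get $\Delta_{\cG_\alpha}(f)\le\Delta_\cD(f)$. The groups $\cG_\alpha$ commute. Averaging over them one at a time and using \eqref{eq:submod} gives $\Delta_\cG(f)\le\sum_\alpha\Delta_{\cG_\alpha}(f)$, which proves the first claim.

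Write $\Delta_{B,\alpha}$ for the entropy decrease under the two-element group generated by $F_{B,\alpha}$. Let $f^B$ be the average of $f$ over the group generated by the reflections of the blocks in $\cI\setminus\{B\}$. Averaging over one block at a time and using \eqref{eq:submod} again,
\[
\Delta_\cG(f)\ge\sum_{B\in\cI}\Delta_{B,\alpha(B)}(f^B).
\]
The function $f^B$ is independent of $\alpha(B)$ and of the event $B\in\cI$, and it equals $\Av_\cG f$ when $B\notin\cI$. Taking expectations,
\[
\E\Delta_\cG(f)\ge\frac12\sum_B\E\,\E_\alpha\Delta_{B,\alpha}(f^B)=\E\sum_{B\notin\cI}\E_\alpha\Delta_{B,\alpha}(\Av_\cG f).
\]
Relative entropy dominates squared Hellinger distance, so by the triangle inequality $\Delta_{B,\alpha}(u)\ge\frac14\|\sqrt u-\sqrt u\circ F_{B,\alpha}\|_2^2$. Lemma~\ref{lem:gap} now gives $\E_\alpha\Delta_{B,\alpha}(u)\ge c\,h_B(u)$, and the second claim follows.
\end{proof}

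Rotating a block with large rows moves $X$ quickly. We compensate for this with a weight. Define
\[
r_B=\sum_{i\in B}\|X_i\|^2,\qquad w_B=\frac{\kappa}{\kappa+r_B},\qquad
\Gamma_B(\phi)=\sum_{i<j\in B}(L_{ij}\phi)^2,\qquad J_B(u)=\int w_B\frac{\Gamma_B(u)}u ,
\]
with $0/0=0$. The functional $J_B$ is convex and homogeneous of degree one, hence subadditive. By \eqref{eq:grad}, $\Gamma_B(\phi)\le2r_B\sum_{i\in B}\|W_i\|^2$, and so
\begin{equation}\label{eq:blocks}
\sum_Bw_B\Gamma_B(\phi)\le2\kappa\,\Gamma(\phi).
\end{equation}

\begin{lemma}\label{lem:kernel}
For every law $\mu$ on $\St$ and every $0<s\le3/d$, we have $J(P_s\mu)\le2kd/s$ and $J_B(P_s\mu)\le C\kappa/s$.
\end{lemma}

\begin{proof}
By convexity we may assume that $\mu$ is the point mass at some $Y$. Let $X\sim P_s\mu$ and $\zeta_{ij}=L_{ij}^Y\log p_s(X,Y)$, where the superscript indicates the variable being differentiated. Invariance of the kernel gives $L^X_{ij}p_s=-L^Y_{ij}p_s$. Thus
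\[
J(P_s\mu)=\sum_{i<j}\E\zeta_{ij}^2,\qquad J_B(P_s\mu)=\sum_{i<j\in B}\E[w_B(X)\zeta_{ij}^2].
\]
Fix $\lambda>0$, let $u$ be the indicator of $\{X:\zeta_{ij}>\lambda\}$, and put $m=P_su(Y)$ and $r=\|Y_i\|^2+\|Y_j\|^2$. Then $L_{ij}P_su(Y)=\E[\zeta_{ij}u]\ge\lambda m$. By \eqref{eq:grad} and \eqref{eq:rev},
\[
\lambda^2m^2\le r\,\Gamma(P_su)(Y)\le\frac rs\,m^2\log\frac1m .
\]
Hence $m\le e^{-s\lambda^2/r}$, and the same holds for the lower tail. Integrating the tails gives $\E\zeta_{ij}^2\le(\E\zeta_{ij}^4)^{1/2}\le2r/s$. Summing over $i<j$ proves the first bound.

For the second, direct differentiation gives $\cL r_B=16k-2dr_B$ and $\Gamma(r_B)=4\sum_{i\in B,j\notin B}\ip{X_i}{X_j}^2\le4r_B$. Therefore
\[
\cL(w_B^2)=w_B^2\Bigl(-\frac{2\cL r_B}{\kappa+r_B}+\frac{6\Gamma(r_B)}{(\kappa+r_B)^2}\Bigr)\le\Bigl(4d+\frac6\kappa\Bigr)w_B^2\le10d\,w_B^2 .
\]
So $\E w_B(X)^2\le e^{30}w_B(Y)^2$. For $i,j\in B$, Cauchy--Schwarz gives
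\[
\E[w_B(X)\zeta_{ij}^2]\le Cw_B(Y)r_B(Y)/s\le C\kappa/s .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bern}
For every smooth positive density $u$ and every $0<\tau\le1/d$,
\[
\int_\tau^{3\tau}J_B(P_su)\dd s\le C\kappa\,h_B(u).
\]
\end{lemma}

\begin{proof}
Let $\bar u=(\Av_{SO(B)}\sqrt u)^2$. Split $u$ into a central part $u_1=\min(u,4\bar u)$ and a tail part $u_2=u-u_1$. By subadditivity it suffices to treat them separately.

Where $u_2>0$ we have $u\le4(\sqrt u-\sqrt{\bar u})^2$. So $\int u_2\le4h_B(u)$, and Lemma~\ref{lem:kernel} gives $J_B(P_su_2)\le C\kappa h_B(u)/s$. This has the required integral.

For the central part, $P_s\bar u$ is $SO(B)$-invariant, so $\Gamma_B(\log P_su_1)=\Gamma_B(\log(P_su_1/P_s\bar u))$. By \eqref{eq:blocks} and \eqref{eq:debruijn},
\[
\int_\tau^{3\tau}J_B(P_su_1)\dd s\le2\kappa\,\KL(u_1\|\bar u)\le2\kappa\int\frac{(u_1-\bar u)^2}{\bar u}\le18\kappa\int(\sqrt{u_1}-\sqrt{\bar u})^2\le18\kappa\,h_B(u).\qedhere
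\]
\end{proof}

\begin{lemma}\label{lem:iso}
Let $f$ be a smooth, positive, $\cC$-invariant density, and let $V$ be a uniformly random three-dimensional subspace. Then $\E_V\sum_BJ_B(f)\ge cJ(f)/d$.
\end{lemma}

\begin{proof}
Let $\Omega(X)$ be the matrix with entries $L_{ij}\log f(X)$. By \eqref{eq:grad} and invariance, $\Omega(MX)=M\Omega(X)M$ for $M\in\cC$. Fix $X$, a block $B$ and $i,j\in B$, and let $M=HDH$ be uniform in $\cC$.

Then $\omega=\Omega_{ij}(MX)$ is a polynomial of degree at most two in the signs. The entries of $MX$ are linear in the signs, and each row of $MX$ has expected squared norm $\kappa$. Bonami's inequality \cite[Chapter~9]{od} states that $\E p^4\le9^m(\E p^2)^2$ for a polynomial $p$ of degree at most $m$ in uniform signs. It gives $(\E\omega^4)^{1/2}\le9\,\E\omega^2$ and, with the triangle inequality, $(\E r_B(MX)^2)^{1/2}\le24\kappa$. Hence
\[
\E\bigl[\omega^2/w_B(MX)\bigr]=\E\bigl[\omega^2(1+r_B(MX)/\kappa)\bigr]\le217\,\E\omega^2 .
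\]
By Cauchy--Schwarz, $\E[w_B(MX)\omega^2]\ge\E\omega^2/217$. Now integrate over $X\sim f$. As $MX$ has the same law as $X$,
\[
\int fw_B\Omega_{ij}^2\ge\frac1{217}\int f\,\Omega_{ij}^2 .
\]
Each pair $i\ne j$ lies in a common block with probability $7/(d-1)$. Summing over pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Choose $V$ uniformly, choose $\cG$ as above, and let $g_s=\Av_\cG f_s$. Then $g_s=P_{s-\tau}g_\tau$ for $s\ge\tau$. Write $\log f_s=\log g_s+\log(f_s/g_s)$. For $B\notin\cI$ the function $w_B\Gamma_B(\log g_s)$ is $\cG$-invariant, so it has the same integral against $f_s$ as against $g_s$. Using \eqref{eq:blocks} and \eqref{eq:debruijn} for the other term,
\[
\sum_{B\notin\cI}J_B(f_s)\le2\sum_{B\notin\cI}J_B(g_s)-4\kappa\frac{\dd}{\dd s}\KL(f_s\|g_s).
\]
Integrate over $s\in[2\tau,4\tau]$. Lemma~\ref{lem:bern} and the bound $\KL(f_{2\tau}\|g_{2\tau})\le\Delta_\cG(f_\tau)$ give
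\[
\int_{2\tau}^{4\tau}\sum_{B\notin\cI}J_B(f_s)\dd s\le C\kappa\sum_{B\notin\cI}h_B(g_\tau)+4\kappa\,\Delta_\cG(f_\tau).
\]
Take expectations. By Lemma~\ref{lem:mixed}, the right side becomes at most $C\kappa\Delta_\cD(f_\tau)$. Each block lies outside $\cI$ with probability $1/2$, so by Lemma~\ref{lem:iso} and \eqref{eq:debruijn} the left side becomes at least $\frac cd(K(f_{2\tau})-K(f_{4\tau}))$. The lemma follows because $\kappa d=k$.
\end{proof}

\subsection{Proof of the upper bound}

We prove a statement for general initial laws, which we will need again in Appendix~\ref{app:tv}. For a point mass it is the upper bound of Theorem~\ref{thm:w}.

\begin{lemma}\label{lem:general}
Let $\mu$ be a law on $\St$, and let $\mu_t$ be the law of $R_tX$ for $X\sim\mu$ independent of $R_t$. For every $t\ge1$,
\[
W_2(\mu_t,\pi)^2\le Ce^{-ct/k}\Lambda,\qquad\text{where }\Lambda=\min\{k,\ K(\mu)/d\}.
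\]
\end{lemma}

\begin{proof}
Define $\Psi(\nu)=\int_0^{1/d}K(P_s\nu)\dd s$. For $t\ge1$ the law $\mu_t$ is $\cC$-invariant, since $(HDH)HD_t=HDD_t$. By Lemma~\ref{lem:kernel}, \eqref{eq:lsi} and \eqref{eq:debruijn},
\[
K(P_s\mu_1)\le Ckd\Bigl(1+\log\frac1{ds}\Bigr)\qquad\text{for }s\le1/d .
\]
Also $K(P_s\mu_1)\le K(\mu)$. Hence $\Psi(\mu_1)\le C\Lambda$.

Fix $t\ge1$ and write $\psi(s)=K(P_s\mu_t)$. The law $\mu_{t+1}$ is the image of $\Av_\cD\mu_t$ under $H$. So Lemma~\ref{lem:round} gives
\[
\Psi(\mu_t)-\Psi(\mu_{t+1})=\int_0^{1/d}\Delta_\cD(P_\tau\mu_t)\dd\tau
\ge\frac ck\int_0^{1/d}\bigl(\psi(2\tau)-\psi(4\tau)\bigr)\dd\tau
=\frac c{4k}\Bigl(\int_0^{2/d}\psi-\int_{2/d}^{4/d}\psi\Bigr).
\]
By \eqref{eq:lsi}, $\psi(s+2/d)\le e^{-3/2}\psi(s)$. Thus $\Psi(\mu_{t+1})\le(1-c/k)\Psi(\mu_t)$. Consequently $\Psi(\mu_t)\le Ce^{-2c_0t/k}\Lambda$ for an absolute constant $c_0>0$.

Let $s\le1/d$. Since $\psi$ is nonincreasing, $K(P_s\mu_t)\le\Psi(\mu_t)/s$, and \eqref{eq:t2} gives
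\[
W_2(P_s\mu_t,\pi)^2\le Ce^{-2c_0t/k}\Lambda/(ds).
\]
Since $\cL X=-(d-1)X$, the diffusion has mean squared displacement $2k(1-e^{-(d-1)s})\le2kds$ in time $s$. Together with \eqref{eq:ov}, this gives $W_2(\mu_t,P_s\mu_t)^2\le Cds\Lambda$. Choose $ds=e^{-c_0t/k}$ and apply the triangle inequality.
\end{proof}

\begin{remark}
Every $Q\in O(d)$ is within Frobenius distance $\eps\sqrt d$ of a product of $O(d\log\frac2\eps)$ matrices $HD$, for $\eps\le1$. Indeed, $R_t^\top$ has the law of $HR_tH$. By the case $k=d$, both $R_t$ and $R_t^\top Q$ are within $\eps\sqrt d/2$ of Haar measure in $W_2$. So some realizations $R,R'$ satisfy $\|R'R-Q\|=\|R-R'^\top Q\|\le\eps\sqrt d$.
\end{remark}

\section{Full proof of the upper bound in Theorem~\ref{thm:tv}}\label{app:tv}

In this appendix, densities and integrals are with respect to the standard Gaussian measure $\gamma$ on $\R^{d\times k}$. The letters $G,G_j,Z$ denote independent samples from $\gamma$. Put $\Ent(v)=\int v\log v-(\int v)\log\int v$. For $\rho,\tau\in(0,1)$ with $\rho^2+\tau^2=1$, let $T_\rho f(Y)=\E f(\rho Y+\tau Z)$. If $Y$ has density $f$, then $\rho Y+\tau Z$ has density $T_\rho f$.

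\subsection{Squaring estimate}

\begin{lemma}\label{lem:square}
Let $K\ge1$, and let $f$ be a $\cC$-invariant function with
\[
0\le f\le e^K,\qquad 0<\int f\le1,\qquad \int f(Y)\,\|Y^\top Y-dI\|^2\le2k^2d .
\]
Then $\Ent(\Av_\cD T_\rho f)\le C\tau^{-4}(K^2/d+k^2)$.
\end{lemma}

\begin{proof}
Let $u=T_\rho f$ and $v=\Av_\cD u$. Both are smooth and positive. Write $\nabla_i$ and $\nabla_i^2$ for the gradient and Hessian in row $i$. Since $v$ is even in each row, $\nabla_i\sqrt v$ has mean zero in row $i$. The Gaussian log-Sobolev inequality, followed by the Gaussian Poincar\'e inequality in that row, gives
\[
\Ent(v)\le2\sum_i\int\|\nabla_i\sqrt v\|^2\le2\sum_i\int\|\nabla_i^2\sqrt v\|^2
\le\sum_i\int\Bigl(\frac{\|\nabla_i^2v\|^2}v+\frac{\|\nabla_iv\|^4}{v^3}\Bigr).
\]
The last expression is a convex, $\cD$-invariant functional of $v$. It therefore does not decrease when $v$ is replaced by $u$.

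As $u$ is $\cC$-invariant, we may then replace the row direction $e_i$ by $\xi=Me_i$ and average over $M\in\cC$. The vector $\sqrt d\,H\xi$ consists of independent uniform signs. Hence $\E(\xi^\top N\xi)^2\le d^{-2}((\tr N)^2+2\|N\|^2)$ for every $d\times d$ matrix $N$. Apply this to $N=\nabla u\,\nabla u^\top$, and to $N=(\partial_{ia}\partial_{jb}u)_{i,j}$ for each $a,b\le k$. Writing $\Xi$ for the $k\times k$ matrix with entries $\sum_i\partial_{ia}\partial_{ib}u$, we obtain
\begin{equation}\label{eq:three}
\Ent(v)\le\frac3d\int\Bigl(\frac{\|\nabla u\|^4}{u^3}+\frac{\|\nabla^2u\|^2}u+\frac{\|\Xi\|^2}u\Bigr).
\end{equation}

Fix $Y$, and let $\langle\cdot\rangle$ be expectation over $Z$ with density $f(\rho Y+\tau Z)/u(Y)$. Gaussian integration by parts gives
\[
\frac{\nabla u}u=\frac\rho\tau\langle Z\rangle,\qquad
\frac{\nabla^2u}u=\frac{\rho^2}{\tau^2}\langle Z\otimes Z-I\rangle,\qquad
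\frac\Xi u=\frac{\rho^2}{\tau^2}\langle Z^\top Z-dI\rangle .
\]
This tilted law has relative entropy at most $h=K-\log u(Y)\ge0$. So $\langle\phi\rangle\le h+\log\E e^{\phi(Z)}$ for every function $\phi$. Linear $\phi$ give $\|\langle Z\rangle\|^2\le2h$. Next take $\phi=\frac14\ip N{Z\otimes Z-I}$ with $N$ symmetric and $\|N\|=1$. Diagonalizing $N$ shows that $\log\E e^\phi\le\frac18$, and so $\|\langle Z\otimes Z-I\rangle\|\le4h+\frac12$. Since $x\log^2x\le1$ on $(0,1]$, we have $\int uh^2\le2K^2+2$. The first two terms in the integrand of \eqref{eq:three} thus integrate to at most $C\tau^{-4}K^2$.

For the third term, let $Y\sim\gamma$ be independent of $Z$. Put $Y'=\rho Y+\tau Z$ and $Z'=\rho Z-\tau Y$. These are independent standard Gaussians, and $Z=\tau Y'+\rho Z'$. By Jensen's inequality, the third term integrates to at most $\tau^{-4}\E[f(Y')\|Z^\top Z-dI\|^2]$. Expand
\[
Z^\top Z-dI=\tau^2(Y'^\top Y'-dI)+\tau\rho(Y'^\top Z'+Z'^\top Y')+\rho^2(Z'^\top Z'-dI).
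\]
The first summand is controlled by hypothesis. The same hypothesis gives $\int f\|Y\|^2\le kd+\sqrt{2k^3d}\le3kd$, and so $\E[f(Y')\|Y'^\top Z'\|^2]\le3k^2d$. Finally, $\E\|Z'^\top Z'-dI\|^2=dk(k+1)$. The third term therefore integrates to at most $C\tau^{-4}k^2d$.
\end{proof}

\subsection{Proof of the upper bound}

\paragraph{Reduction to orthonormal vectors.}
Write the matrix with columns $x_i$ as $XA$, where $X$ has at most $k$ orthonormal columns and $A^\top A\preceq kI$. Take the rotated $X$ with a dither of size $\sigma/\sqrt k$. Multiplying it by $A$ and adding suitable independent Gaussian noise produces the rotated $x_i$ with independent dithers of size $\sigma$. Replacing $\sigma$ by $\sigma/\sqrt k$ only changes the constant in the bound on $t$. So it suffices to prove, for $X\in\St$, that
\begin{equation}\label{eq:goal}
\TV(\sqrt d\,R_tX+\sigma G,\ \sqrt d\,UX+\sigma G)\le\delta .
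\end{equation}
By data processing, the left side is nonincreasing in $t$ and in $\sigma$.

We use two consequences of convexity. For any coupled random matrices $Y,Y'$, the laws of $Y+\tau G$ and $Y'+\tau G$ are at total variation distance at most $\E\|Y-Y'\|/\tau$, and their relative entropy is at most $\E\|Y-Y'\|^2/(2\tau^2)$. We also use the following truncation bound, which holds for $v\ge0$ with $\int v\le1$ because $v\log v\ge-1$:
\begin{equation}\label{eq:trunc}
\int_{\{v>e^K\}}v\le\frac{\Ent(v)+1}K .
\end{equation}

\paragraph{Parameters.}
For a sufficiently large absolute constant $C_1$, set
\[
\ell=\lceil\log_{3/2}\log_2d\rceil,\qquad \tau^2=1-\rho^2=\frac{\sigma^2}{4(\ell+3)},\qquad a=\frac{C_1k^2}{\tau^4},\qquad \eps=\Bigl(\frac\delta{C_1a}\Bigr)^2 .
\]
We will use $O(k\log\frac1\eps+\ell)$ rounds. This is within the claimed bound, since $\log\frac1\eps=O(\log\frac{k\ell}{\sigma\delta})$ and $k\log\ell\le k\log k+\ell$.

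By Theorem~\ref{thm:w}, the left side of \eqref{eq:goal} is at most $C\sqrt{kd}\,e^{-ct/k}/\sigma$. This suffices when $d\le\eps^{-2}$, so assume $d\eps^2>1$.

\paragraph{Stage 1: reaching entropy $\eps d$.}
Choose $t_0=O(k\log\frac1\eps)$, with $t_0\ge1$, so that $W_2(R_{t_0}X,UX)\le\eps$. Define
\[
Y_0=\rho\sqrt d\,R_{t_0}X+\tau G_0,\qquad Y_{j+1}=HD_{t_0+j+1}(\rho Y_j+\tau G_{j+1}).
\]
The law of $Y_j$ is that of $\rho^{j+1}\sqrt d\,R_{t_0+j}X+(1-\rho^{2j+2})^{1/2}G$. It is $\cC$-invariant, and expanding the square gives
\begin{equation}\label{eq:gram}
\E\|Y_j^\top Y_j-dI\|^2=(1-\rho^{4j+4})\,dk(k+1)\le2k^2d .
\end{equation}
Coupling $G$ with its polar factor shows that $W_2(\sqrt d\,UX,\gamma)^2\le\E\|G^\top G-dI\|^2/d\le2k^2$. Since $\rho G+\tau G_0\sim\gamma$, the density $v$ of $Y_0$ satisfies
\[
\Ent(v)+1\le\tau^{-2}(d\eps^2+2k^2)+1\le ad\eps^2 .
\]
Let $f_0=v\mathbf 1\{v\le e^{d\eps}\}$. By \eqref{eq:trunc}, this discards mass at most $a\eps$.

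\paragraph{Stage 2: squaring.}
Let $\eps_j=\eps^{(3/2)^j}$, and let $m$ be the first index with $d\eps_m^2\le1$. Then $1\le m\le\ell$ and $d\eps_m\ge d^{1/4}\ge1$. Define recursively
\[
v_j(Y)=(\Av_\cD T_\rho f_j)(HY)\quad(j\le m),\qquad f_{j+1}=v_j\mathbf 1\{v_j\le e^{d\eps_{j+1}}\}\quad(j<m).
\]
By induction, $f_j$ and $v_j$ are $\cC$-invariant, and are bounded above by the densities of $Y_j$ and $Y_{j+1}$ respectively. By \eqref{eq:gram}, Lemma~\ref{lem:square} applies to $f_j$ with $K=d\eps_j$. It gives
\[
\Ent(v_j)+1\le a(d\eps_j^2+1).
\]
For $j<m$ we have $d\eps_j^2>1$. So by \eqref{eq:trunc}, passing from $v_j$ to $f_{j+1}$ discards mass at most $2a\eps_j^{1/2}$. The total discarded mass is at most $Ca\eps^{1/2}\le\delta/4$. Moreover $\Ent(v_m)\le2a$. A random matrix $Y$ with density $v_m/\int v_m$ therefore satisfies
\[
\TV(Y,Y_{m+1})\le\delta/4,\qquad \KL(Y\|\gamma)\le4a,\qquad \E\|Y\|^2\le2kd .
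\]

\paragraph{Stage 3: removing the remaining entropy.}
Write $Y=\Theta S$ in polar form, with $\Theta\in\St$. Under $\gamma$, the factor $\Theta$ is uniform and independent of $S$. By the chain rule, the relative entropy of $\Theta$ given $S$ with respect to $\pi$ has mean at most $4a$.

Let $R'$ consist of $t_1$ fresh rounds, and apply Lemma~\ref{lem:general} conditionally on $S$. We obtain a coupling with a uniform $\Theta^*$, independent of $S$, such that $\E\|R'\Theta-\Theta^*\|^2\le Ce^{-ct_1/k}a/d$. By Cauchy--Schwarz,
\[
\E\|R'Y-\Theta^*S\|\le(Cka\,e^{-ct_1/k})^{1/2}\le\tau\delta/2
\]
for some $t_1=O(k\log\frac1\eps)$. The matrix $\Theta^*S$ has the law of $UY$, so $\TV(R'Y+\tau G,\,UY+\tau G)\le\delta/2$. Replacing $Y$ by $Y_{m+1}$ on both sides gives
\[
\TV(R'Y_{m+1}+\tau G,\ UY_{m+1}+\tau G)\le\delta .
\]
Let $t=t_0+m+1+t_1$. These two laws are those of $\rho^{m+2}\sqrt d\,R_tX+\tau'G$ and $\rho^{m+2}\sqrt d\,UX+\tau'G$, where $\tau'^2\le(m+3)\tau^2\le\sigma^2/4$. Since $\rho^{2m+4}\ge3/4$, we have $\tau'/\rho^{m+2}\le\sigma$. This proves \eqref{eq:goal}.\qed

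\section{Lower bounds and analysis of the quantizers}\label{app:rest}

\begin{lemma}\label{lem:volume}
Let $\mathcal Q\subset\R^{d\times k}$ have at most $2^{td}$ points, where $t\ge0$ is real, and let $r=ce^{-8t/k}$. A uniform point of $\St$ is within distance $r\sqrt k$ of $\mathcal Q$ with probability at most $1/2$.
\end{lemma}

\begin{proof}
Let $Y\sim\pi$ and fix $Q\in\mathcal Q$. If $\|Y-Q\|\le r\sqrt k$, then at least $k/4$ of the first $\lceil k/2\rceil$ columns of $Y$ are within $2r$ of the corresponding columns of $Q$. Given the preceding columns, each of these columns is uniform on a sphere of dimension at least $d/2$. It therefore lands in a given ball of radius $2r$ with probability at most $(Cr)^{d/2}$. A union bound over $Q$ and over sets of columns gives total probability at most $2^{td+k}(Cr)^{kd/8}$. This is at most $1/2$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:tv} and~\ref{thm:w}]
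Let $\mathcal Q$ be the support of $R_tX$, which has at most $2^{td}$ points. Lemma~\ref{lem:volume} gives $W_2(R_tX,UX)\ge r\sqrt{k/2}$, as claimed in Theorem~\ref{thm:w}.

For Theorem~\ref{thm:tv}, suppose that $8\sigma\le r$. The matrix of dithers has norm at most $4\sigma\sqrt k$ with probability at least $15/16$. Consider the event that the output is within $4\sigma\sqrt k$ of $\mathcal Q$. It has probability at least $15/16$ under $R_t$, and at most $1/2+1/16$ under $U$. The total variation distance then exceeds $1/4$. So distance at most $1/4$ forces $8\sigma>r$, that is, $t\ge ck\log(c/\sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ip}]
Let $x'=x+\sigma g$ and $y'=y+\sigma g'$, with $g,g'\sim\mathcal N(0,I/d)$ independent. By Theorem~\ref{thm:tv} and rotation invariance of the Gaussian, the input of $\mathcal A$ is within total variation distance $\delta$ of $(Ux',Uy')$. On this input, $\mathcal A$ is within $\eta\|x'\|\|y'\|$ of $\ip{x'}{y'}$ with probability at least $1-\beta$. We have
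\[
\ip{x'}{y'}-\ip xy=\sigma\ip gy+\sigma\ip{x'}{g'} .
\]
Since $\delta\ge e^{-d}$, Gaussian tail bounds show that, with probability at least $1-\delta$, we have $\|g\|,\|g'\|\le C$ and this difference is at most $C\sigma\sqrt{\log(1/\delta)/d}$ in absolute value. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
For orthogonal $R$, the error $\|x-R^\top q(Rx)\|$ is the distance from $Rx$ to the codebook, which is a $1$-Lipschitz function of $Rx$. By Theorem~\ref{thm:w} with $k=1$, the root mean squared errors under $R_t$ and $U$ differ by at most $Ce^{-ct}$. By Lemma~\ref{lem:volume}, the one under $U$ is at least $ce^{-8b}$. For $t\ge C(b+\log\frac1\theta)$ their ratio is therefore $1\pm\theta/3$, and squaring gives the claim.
\end{proof}

\end{document}
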